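\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.15in]{geometry}

\def\rme{\mathrm{e}}
\def\rmd{\mathrm{d}}
\def\esp{\mathbb{E}}
\def\pr{\mathbb{P}}
\def\cum{\mathrm{cum}}
\def\cov{\mathrm{cov}}
\def\cA{\mathcal{A}}
\def\cP{\mathcal{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{On the Minimax Risk and the Arcsine Law of the Local-to-Zero Cross-Validated Log Likelihood Criterion for Joint Order and Bandwidth Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimator of the spectral density at zero frequency that results when the criterion $\mathrm{CVLL}_c$, computed from the first $n^c$ Fourier frequencies, chooses among autoregressive, kernel and prewhitened kernel estimates. For possibly nonlinear series we prove an oracle inequality with leading constant $1+\epsilon$ on every band. We then show that the selected estimator attains the minimax rate over spectra of smoothness $\alpha$ if and only if $c=2\alpha/(2\alpha+1)$. With two derivatives this singles out $c=4/5$, and every other exponent loses a power of $n$. Among correctly specified autoregressions of order $o(n^{1-c})$, the criterion asymptotically picks the largest or the smallest estimate, and the selected order follows the arcsine law. Finally, we remove the need to choose $c$. A rule that applies the criterion on all dyadic bands adapts to the smoothness up to an arbitrarily small power of $\log n$, and finds the true autoregression when there is one.
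\end{abstract}

\newpage
We study the local-to-zero cross-validated log likelihood, $\mathrm{CVLL}_c$, as a method for Heteroskedasticity and Autocorrelation Consistent (HAC) standard error estimation. The attraction of this criterion is that it can compare parametric and nonparametric spectral estimates directly. We ask how accurate the selected estimate is at zero frequency, whether a correct parametric model is recognized, and how the band of $n^c$ frequencies should be chosen. We find that exactly one exponent is minimax for each degree of smoothness, that the selected autoregressive order obeys the arcsine law, and that using several bands together repairs both defects.

Let $\{X_t\}$ be strictly stationary, with all moments finite, mean $\mu$, autocovariances $\gamma_r$ and spectral density $f$. Fix $H\ge10$ and nonnegative constants $H_3,H_4,\ldots$. For $\alpha>1$, let $\cP_\alpha$ be the class of such processes with
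\begin{equation}\label{eq:class}
\sum_r(1+|r|)^\alpha|\gamma_r|\le H,\qquad f\ge \frac1H,\qquad
\sum_{t_2,\ldots,t_q}|\cum(X_0,X_{t_2},\ldots,X_{t_q})|\le H_q\quad(q\ge3).
\end{equation}
Linearity is not assumed. Put
\[
c_\alpha=\frac{2\alpha}{2\alpha+1},\qquad\text{so that } c_2=4/5 .
\]
The minimax squared error for estimating $f(0)$ over $\cP_\alpha$ has the classical order $n^{-c_\alpha}$. This also follows from the proof of Theorem \ref{thm:risk}.

Let $\omega_j=2\pi j/n$, $f_j=f(\omega_j)$, $n'=\lfloor(n-1)/2\rfloor$ and $I_j=(2\pi n)^{-1}|\sum_{t=1}^nX_t\rme^{-it\omega_j}|^2$. For a function or measure $F$ on the circle write $F[r]=(2\pi)^{-1}\int\rme^{ir\omega}F(\rmd\omega)$. Let $\hat F$ put mass $2\pi I_\ell/n$ at each of $\pm\omega_\ell$, $1\le\ell\le n'$, and let $\hat F^{(j)}$ be the same measure with $\pm\omega_j$ deleted. Neither depends on $\mu$. Parzen's lag window $k$ equals $1-6x^2+6|x|^3$ for $|x|\le1/2$, equals $2(1-|x|)^3$ for $1/2<|x|\le1$, and vanishes elsewhere. The smoothing operator
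\[
K_mF(\omega)=\sum_rk(r/m)F[r]\rme^{-ir\omega}
\]
preserves positivity and constants. The reciprocal of the Yule--Walker AR($p$) spectrum fitted to $F$ is
\[
g_p(F)(\omega)=\frac{x(\omega)x(-\omega)}{x_0},\qquad x(\omega)=\sum_{r=0}^px_r\rme^{-ir\omega},\qquad
(x_0,\ldots,x_p)^\top=\Gamma_p(F)^{-1}e_0,
\]
where $\Gamma_p(F)=(F[i-j])_{0\le i,j\le p}$ and $e_0=(1,0,\ldots,0)^\top$.

A \textit{candidate} is a pair of integers $a=(p,m)$ with $p\ge0$ and $m\ge1$. Its \textit{size} is $s_a=p+m$. Define
\begin{equation}\label{eq:Phi}
\Phi_a(F)=\frac{K_m\{g_p(F)F\}}{g_p(F)},\qquad \hat f_a=\Phi_a(\hat F),\qquad \hat f_a^{(j)}=\Phi_a(\hat F^{(j)}).
\end{equation}
Note that $\Phi_a(F)$ depends only on the $F[r]$ with $|r|<s_a$. The candidate $(0,m)$ is the discrete periodogram average, and $(p,1)$ is the autoregressive estimate. The others are prewhitened kernel estimates in the sense of Andrews and Monahan (1992). The criterion on the band of the first $N$ frequencies is
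\begin{equation}\label{eq:L}
L_N(a)=\sum_{j=1}^N\left\{\log\hat f_a^{(j)}(\omega_j)+\frac{I_j}{\hat f_a^{(j)}(\omega_j)}\right\},\qquad 1\le N\le n' .
\end{equation}
For $N=\min(\lfloor n^c\rfloor,n')$, $L_N/N$ is $\mathrm{CVLL}_c$, and $c=1$ gives the global criterion. Let $\hat a=(\hat p,\hat m)$ minimize $L_N$ over a nonrandom list $\cA$ of candidates. We assume throughout that
\begin{equation}\label{eq:M}
s_a\le M\quad\text{for all }a\in\cA,\qquad M\asymp n^\rho,\qquad 0<\rho<1/3 .
\end{equation}
The exponent $1/3$ is the one in Berk (1974). By Lemma \ref{lem:expansion}, all the estimates exist and are positive outside an event of probability $O(n^{-q})$, for every $q$. On that event any convention may be used.

The global criterion is due to Beltrao and Bloomfield (1987). Robinson (1991) proved that it yields an asymptotically optimal kernel bandwidth for an integrated loss. Hurvich (1985) proposed frequency domain cross-validation as a means of choosing between autoregressive and kernel estimates. For autoregressions alone, global optimality results are known for AIC; see Shibata (1981) and Jirak and K\"ostenberger (2024). Andrews (1991) objected that a global criterion is unsuited to the single frequency that matters for HAC estimation.

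Xu and Hurvich (2026) therefore localized cross-validation to $n^c$ frequencies, and recommended $c=4/5$ on the basis of simulations. Li and Hurvich (2025) used $\mathrm{CVLL}_c$ to select a prewhitening order and a bandwidth jointly, and left the asymptotic theory of this choice open. Earlier local criteria include those of Hall and Schucany (1989) for densities and Hurvich (2001) for long memory. Our starting point is Hsieh and Hurvich (2026). They treat the candidates $(0,m)$ with $m=\tau n^{1/5}$, for $\alpha=2$ and $4/5<c<1$, and find the limiting expectation of the quadratic term in a Taylor expansion of Eq.(\ref{eq:L}). They set aside the cross terms and do not study the minimizer. Like the two preceding papers on the criterion, they identify the loss of Parseval's formula on a short band as the obstacle. We replace it by a moment inequality for arbitrary quadratic forms in the periodogram (Lemma \ref{lem:moments}).

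Let $\varphi(u)=u-\log(1+u)$. The loss that corresponds to Eq.(\ref{eq:L}) is
\[
\Lambda_N(a)=\sum_{j=1}^N\varphi\left(\frac{f_j}{\hat f_a(\omega_j)}-1\right).
\]

\begin{theorem}\label{thm:oracle}
Let $\epsilon,q>0$. Uniformly over $\cP_\alpha$, with probability $1-O(n^{-q})$,
\[
\Lambda_N(\hat a)\le(1+\epsilon)\min_{a\in\cA}\Lambda_N(a)+n^\epsilon\qquad\text{for all }1\le N\le n' .
\]
For $N\le n^{c_\alpha}$, the term $n^\epsilon$ can be replaced by a random variable each of whose moments is bounded uniformly in $n$ and $N$.
\end{theorem}

Thus the joint choice of order and bandwidth is asymptotically efficient on the band whenever the smallest loss grows like a power of $n$. Our main theorem concerns zero frequency itself. Call $\cA$ \textit{adequate for} $\alpha$ if $\rho\ge1/(2\alpha+1)$ and one of the following holds:
\begin{itemize}
\item[(i)] $\cA$ contains every $(p,1)$ of size at most $M$. In this case put $p_*=0$.
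\item[(ii)] $\alpha\le2$ and, for some fixed $p_*$, $\cA$ contains every $(p_*,m)$ of size at most $M$.
\end{itemize}
The rest of the list is arbitrary. For example, the ranges $p\in\{1,2\}$ and $m\le4(n/100)^{2/9}$ of Li and Hurvich (2025) give a list that is adequate for $\alpha=2$. With $\hat a$ selected by $\mathrm{CVLL}_c$, define
\[
r_n(c)=\esp\min\left\{1,\left(\frac{\hat f_{\hat a}(0)}{f(0)}-1\right)^2\right\},\qquad r_n^*(c)=\sup_{\cP_\alpha}r_n(c).
\]

\begin{theorem}\label{thm:risk}
Let $\cA$ be adequate for $\alpha$ and let $0<c\le1$. Then $r_n^*(c)=O(n^{-c_\alpha})$ if and only if $c=c_\alpha$. More precisely:
\begin{itemize}
\item[(a)] If $c\le c_\alpha$, then $r_n^*(c)\asymp n^{-c}$. If $1-\rho\le c\le c_\alpha$, then also $r_n(c)\asymp n^{-c}$ at every fixed Gaussian process in $\cP_\alpha$.
\item[(b)] If $c>c_\alpha$, then for some $C$ and all large $n$,
\[
C^{-1}n^{-\alpha(2-c)/(\alpha+1)}\le r_n^*(c)\le Cn^{-c_\alpha(1+c_\alpha-c)} .
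\]
\item[(c)] Let $\alpha=2$, and let $\cA$ consist of the kernel estimates $(0,m)$, $m\le M$, and the autoregressions $(p,1)$, $p\le P$, with $P\ge1$ fixed. Then for every $c$,
\[
r_n^*(c)\asymp n^{-\min\{c,\ \frac45(\frac95-c)\}} .
\]
\end{itemize}
\end{theorem}

The value $c=4/5$ that Xu and Hurvich found by simulation is therefore the only minimax exponent for $\alpha=2$. The whole range $c>4/5$ loses a power of $n$ in the worst case. For the list in (c), global cross-validation has the rate $n^{-16/25}$, which quantifies Andrews' objection. By (a), minimaxity has a price: at $c=4/5$ the risk has order $n^{-4/5}$ even for a Gaussian autoregression that is on the list. Inference is nevertheless valid for every $c$. Indeed $r_n^*(c)\to0$, and the cumulants of $\sqrt n\bar X_n$ of order $q\ge3$ are bounded by $H_qn^{1-q/2}$. Hence $\sqrt n(\bar X_n-\mu)/\{2\pi\hat f_{\hat a}(0)\}^{1/2}$ is asymptotically standard normal, uniformly over $\cP_\alpha$.

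We next describe how the criterion chooses among correct parametric models.

\begin{theorem}\label{thm:arcsine}
Let $\{X_t\}$ be a causal autoregression of exact order $p_0$ whose iid innovations have all moments. Suppose that $\Phi_{(p,1)}(f)(0)\ne f(0)$ for $p<p_0$. Let $0<c<1$ and $\cA=\{(p,1):0\le p\le P\}$, where $p_0\le P<M$ and $P=o(n^{1-c})$.
\begin{itemize}
\item[(a)] Let $P=p_0+\nu$ be fixed. With probability tending to one, $\hat f_{\hat a}(0)$ is the largest of the estimates $\hat f_{(p,1)}(0)$, $p_0\le p\le P$, if $\sum_{j\le N}(I_j/f_j-1)>0$, and the smallest of them otherwise. Moreover,
\[
\pr(\hat p=p_0+i)\to4^{-\nu}\binom{2i}{i}\binom{2\nu-2i}{\nu-i},\qquad 0\le i\le\nu .
\]
\item[(b)] If $P\to\infty$, then for $0\le x\le1$,
\[
\pr(\hat p/P\le x)\to\frac2\pi\arcsin\sqrt x,\qquad\text{and}\qquad
\sqrt{\frac n{4P}}\left(\frac{\hat f_{\hat a}(0)}{f(0)}-1\right)\stackrel{d}{\to}\mathcal N(0,1).
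\]
\end{itemize}
For an AR(1) with positive coefficient and $c>4/5$, the same conclusions hold when the kernel estimates $(0,m)$, $m\le M$, are added to the list.
\end{theorem}

For an AR(1) and $P=5$, the orders $1,\ldots,5$ have limiting probabilities $35$, $20$, $18$, $20$ and $35$ out of $128$. The largest model is selected as often as the true one. In (b), the selected estimate has the same limit law as the AR($P$) estimate, so selection gains nothing. Woodroofe (1982) related AIC to generalized arcsine laws; see also Shibata (1976). There the underlying random walk has a drift that keeps the overfit bounded. Here the cross term of the Taylor expansion dominates the quadratic term, and the drift disappears.

Theorems \ref{thm:risk} and \ref{thm:arcsine} suggest that one should not rely on a single band. Fix $\delta>0$ and put $\lambda=(\log n)^\delta$. Start from the list $\cA$ and visit in increasing order the bands $N=1,2,4,\ldots$ below $n'$, and finally $N=n'$. On each band, discard the remaining candidates whose criterion $L_N$ exceeds the smallest remaining value by more than $\lambda$. Let $\tilde a$ be a final survivor of smallest size.

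\begin{theorem}\label{thm:adapt}
\begin{itemize}
\item[(a)] For every $\alpha$ for which $\cA$ is adequate, uniformly over $\cP_\alpha$,
\[
\left(\hat f_{\tilde a}(0)/f(0)-1\right)^2=O_p(\lambda n^{-c_\alpha}).
\]
\item[(b)] If $\{X_t\}$ is a causal autoregression of exact order $p_0$ whose iid innovations have all moments, and $(p_0,1)\in\cA$, then $\pr\{\tilde a=(p_0,1)\}\to1$.
\end{itemize}
\end{theorem}

So one rule is nearly minimax at all these degrees of smoothness, and it reproduces the $\sqrt n$-consistent parametric estimate when the parametric model is true. The idea of comparing estimates across scales comes from Lepski (1990) and Lepski and Spokoiny (1997). No estimator satisfies (a) for two values of $\alpha$ with $\lambda$ replaced by a constant, by the change of measure in the proof of Theorem \ref{thm:risk}(a).

Our results are for univariate series, Yule--Walker fits, and the deletion form of cross-validation in Hsieh and Hurvich (2026). We do not treat the restricted likelihood or Burg fits, the interpolated leave-one-out data, or the log periodogram criterion that appear in Xu and Hurvich (2026) and Li and Hurvich (2025). For lists other than that of Theorem \ref{thm:risk}(c), we do not determine the exact order of the risk when $c>c_\alpha$.

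\medskip
In the proofs, $n$ is large and $\mu=0$. Constants $C$ may depend on those in Eqs.(\ref{eq:class}) and (\ref{eq:M}) and on fixed parameters, but not on $n$, $N$, $a$ or the member of $\cP_\alpha$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $|\cdot|$ for the Euclidean or Frobenius norm. For functions of frequency,
\[
\|h\|_{[\beta]}=\sum_r(1+|r|)^\beta|h[r]|,\qquad \langle h,g\rangle=\sum_{j=1}^Nh(\omega_j)g(\omega_j),\qquad |h|_N^2=\langle h,h\rangle .
\]
Vectors indexed by $j$ are treated as functions of $\omega_j$. Define
\begin{gather*}
\xi_j=\frac{I_j}{f_j}-1,\qquad \zeta=\frac1{\sqrt N}\sum_{j=1}^N\xi_j,\qquad z_r=\frac2n\sum_{\ell=1}^{n'}f_\ell\xi_\ell\cos r\omega_\ell,\\
u_a=\frac f{\hat f_a}-1,\qquad b_a=\frac f{\Phi_a(f)}-1,\qquad d_a=\frac{Ns_a}n,\qquad R_N(a)=1+|b_a|_N^2+d_a .
\end{gather*}
Here $b_a$ is the bias, and $d_a$ is the effective number of parameters on the band. Minimizing $L_N$ is the same as minimizing
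\[
\Delta_N(a)=L_N(a)-\sum_{j=1}^N(\log f_j+I_j/f_j).
\]
Let $\chi_0=1$ and $\chi_r(\omega)=2\cos r\omega$ for $r\ge1$. Let $\psi_{a,r}$ be the derivative of $-f/\Phi_a(f+t\chi_r)$ at $t=0$, which vanishes for $r\ge s_a$. The linearized estimation error is
\[
v_a(\omega)=\sum_{r\ge0}z_r\psi_{a,r}(\omega)=\sum_{\ell=1}^{n'}w_a(\omega,\ell)\xi_\ell,\qquad
w_a(\omega,\ell)=\frac{2f_\ell}n\sum_{r\ge0}\psi_{a,r}(\omega)\cos r\omega_\ell .
\]
Finally, let $W_a$ be the $N\times n'$ matrix with entries $w_a(\omega_j,\ell)$, and put
\[
Y_a=\sum_{j=1}^N\sum_{\ell\ne j}w_a(\omega_j,\ell)\xi_j\xi_\ell-\sum_{j=1}^Nw_a(\omega_j,j)\xi_j .
\]
Lemma \ref{lem:expansion} provides $\eta>0$ and an event $\Omega$, of probability $1-O(n^{-q})$ for every $q$, on which for all $a$ and $N$,
\begin{gather}
C^{-1}\le1+u_a\le C,\qquad \|u_a-b_a+v_a\|_\infty\le n^{-\eta}\sqrt{s_a/n},\label{eq:E1}\\
|\Delta_N(a)-\Lambda_N(a)-\langle\xi,b_a\rangle+Y_a|\le n^{-\eta}\{\Lambda_N(a)+d_a+\sqrt{d_a}\}.\label{eq:E2}
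\end{gather}
We work on $\Omega$ in the next four proofs.

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
We first construct $Z_N\ge1$ such that, for all $a\in\cA$,
\begin{equation}\label{eq:Z}
\sqrt N|v_a(0)|+|Y_a|+\big||v_a|_N^2-|W_a|^2\big|+|\langle\xi,b_a\rangle|+|\langle v_a,b_a\rangle|\le Z_NR_N(a)^{3/4},
\end{equation}
and such that, for all $q$ and $\epsilon'>0$,
\begin{equation}\label{eq:Zmom}
\|Z_N\|_q\le Cn^{\epsilon'}\ \text{ always},\qquad
\|Z_N\|_q\le C\ \text{ if $N\le n^{c_\alpha}$ or if $b_a\equiv0$ for all $a\in\cA$}.
\end{equation}
Apply Lemma \ref{lem:maximal} to the sets $\{d_a\le2^i\}$, $i\ge0$, and sum the resulting geometric series. This gives $Z'\ge1$, with bounded moments, such that the first three terms of Eq.(\ref{eq:Z}) are at most $Z'(1+d_a)^{3/4}$. In the same way we may assume that $|\langle v_a,e\rangle|\le Z'(1+d_a)^{1/4}$ for a prescribed bounded number of unit vectors $e\in\mathbb R^N$.

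By Lemma \ref{lem:moments} and the bound on $\|W_a\|_{\rm op}$ in Lemma \ref{lem:maximal}, each of the last two terms of Eq.(\ref{eq:Z}) has $L^q$ norm at most $C|b_a|_N$. There are fewer than $n$ candidates and $q$ is arbitrary, so the first bound in Eq.(\ref{eq:Zmom}) follows. These two terms vanish if $b_a\equiv0$.

Now let $N\le n^{c_\alpha}$, so that $\omega_N^\alpha\le CN^{-1/2}$. Write $b_a=b_a^\circ+b_a^\bullet$, where $b_a^\circ$ is the Taylor polynomial at zero of degree $\lceil\alpha\rceil-1$. Lemma \ref{lem:bias} gives $\|b_a\|_{[\alpha]}\le C$. Expanding each $\rme^{-ir\omega}$ then shows that
\begin{equation}\label{eq:taylor}
|b_a^\bullet(\omega)|\le C|\omega|^\alpha,\qquad |(b_a^\bullet)'(\omega)|\le C|\omega|^{\alpha-1}.
\end{equation}
Thus $|b_a^\bullet|_N\le C$ and $|\langle v_a,b_a^\bullet\rangle|\le C|v_a|_N\le CZ'R_N(a)^{1/2}$. With $S_j=\xi_1+\cdots+\xi_j$, summation by parts gives
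\[
|\langle\xi,b_a^\bullet\rangle|\le CN^{-1/2}\Big(|S_N|+N^{-1}\sum_{j\le N}|S_j|\Big).
\]
The right side is free of $a$ and has bounded moments. The vectors $b_a^\circ$ lie in a single subspace of $\mathbb R^N$ of dimension at most $\lceil\alpha\rceil$, and $|b_a^\circ|_N\le CR_N(a)^{1/2}$. If $(e^i)$ is an orthonormal basis of that subspace, then
\[
|\langle\xi,b_a^\circ\rangle|+|\langle v_a,b_a^\circ\rangle|\le CR_N(a)^{1/2}\sum_i\{|\langle\xi,e^i\rangle|+Z'(1+d_a)^{1/4}\}.
\]
This completes the construction of $Z_N$.

By Eq.(\ref{eq:E1}), $\Lambda_N(a)\asymp|u_a|_N^2$ and $|u_a-b_a+v_a|_N^2\le n^{-2\eta}d_a$. By Eq.(\ref{eq:Z}),
\[
|b_a-v_a|_N^2=|b_a|_N^2+|W_a|^2+O(Z_NR_N(a)^{3/4}),
\]
where $d_a/C-C\le|W_a|^2\le Cd_a$ by Lemma \ref{lem:maximal}. Since $ZR^{3/4}\le tR+t^{-3}Z^4$ for all $t>0$, we obtain
\[
R_N(a)/C-CZ_N^4\le\Lambda_N(a)\le CR_N(a)+CZ_N^4 .
\]
Combining this with Eqs.(\ref{eq:E2}) and (\ref{eq:Z}) gives, for every fixed $t>0$,
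\begin{equation}\label{eq:sharp}
|\Delta_N(a)-\Lambda_N(a)|\le t\Lambda_N(a)+C_tZ_N^4 .
\end{equation}
Hence $(1-t)\Lambda_N(\hat a)\le(1+t)\min_a\Lambda_N(a)+2C_tZ_N^4$. The theorem follows from Eq.(\ref{eq:Zmom}), Markov's inequality and a union bound over $N$. For later use we record two further consequences:
\begin{gather}
R_N(a)/C-CZ_N^4\le\Delta_N(a)\le CR_N(a)+CZ_N^4,\label{eq:sandwich}\\
R_N(\hat a)\le C\min_{a\in\cA}R_N(a)+CZ_N^4 .\label{eq:Roracle}
\end{gather}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:risk}]
\textit{Upper bounds.} On polynomials of bounded degree, the root mean square over the grid $\{j/N':1\le j\le N'\}$ is equivalent to the largest absolute coefficient, uniformly in large $N'$. Together with Eq.(\ref{eq:taylor}), this gives
\begin{equation}\label{eq:point}
b_a(0)^2\le C|b_a|_N^2/N'+C(N'/n)^{2\alpha},\qquad C\le N'\le N .
\end{equation}
By adequacy and Lemma \ref{lem:bias}, the list contains $a^*$ with $s_{a^*}\asymp n^{1-c_\alpha}$ and $\|b_{a^*}\|_\infty^2\le Cn^{-c_\alpha}$. Thus
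\begin{equation}\label{eq:astar}
R_N(a^*)\le1+CNn^{-c_\alpha}.
\end{equation}
If $c\le c_\alpha$, then Eq.(\ref{eq:Roracle}) gives $R_N(\hat a)\le CZ_N^4$. Eqs.(\ref{eq:E1}), (\ref{eq:Z}) and (\ref{eq:point}) with $N'=N$ give $Nu_{\hat a}(0)^2\le CZ_N^8$. Since $|\hat f_a(0)/f(0)-1|\asymp|u_a(0)|$, it follows that $r_n^*(c)\le Cn^{-c}$.

If $c>c_\alpha$, then $R_N(\hat a)\le CNn^{-c_\alpha}$ with probability $1-O(n^{-1})$. On that event $s_{\hat a}\le Cn^{1-c_\alpha}$, so by Lemma \ref{lem:maximal} and Eq.(\ref{eq:E1}), $u_{\hat a}(0)-b_{\hat a}(0)$ contributes $O(n^{-c_\alpha})$ to the risk. Take $N'=\lfloor n^{1-(1+c_\alpha-c)/(2\alpha+1)}\rfloor$, which is less than $N$. Then Eq.(\ref{eq:point}) gives the upper bound in (b).

\smallskip
\textit{Lower bounds.} We use Gaussian processes and the perturbations
\[
B_T(\omega)=\theta T^{-\alpha-1}\sum_{r=T}^{2T-1}\cos r\omega,\qquad T\to\infty,\quad T=o(n),
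\]
where $\theta>0$ is a small constant. They satisfy
\[
B_T(0)=\theta T^{-\alpha},\qquad \|B_T\|_{[\alpha]}\le2^\alpha\theta,\qquad |B_T|_N^2+|K_mB_T|_N^2\le CnT^{-2\alpha-1},
\]
the last by summing over all $n$ Fourier frequencies. Also $\Phi_a(f^0+B_T)=\Phi_a(f^0)$ whenever $s_a\le T$. Put $a_0=(p_*,1)\in\cA$. Below, the constants $C$ do not depend on the auxiliary constant $\kappa$.

\smallskip
\textit{The case $c>c_\alpha$.} Take $f=1/(2\pi)+B_T$ and $T=\lceil\kappa(n^2/N)^{1/(2\alpha+2)}\rceil$. Then $NT/n$ grows like a positive power of $n$, and $nT^{-2\alpha-1}\sim\kappa^{-2\alpha-2}NT/n$. Every candidate with $s_a\le T$ has $b_a=2\pi B_T$. Comparing $\hat a$ with $a_0$ in Eq.(\ref{eq:Roracle}), we get
\[
d_{\hat a}\le\{C\kappa^{-2\alpha-2}+o_p(1)\}NT/n .
\]
For large $\kappa$, therefore, $s_{\hat a}\le T$ with probability tending to one. It follows that
\[
u_{\hat a}(0)=2\pi\theta T^{-\alpha}+O_p(\sqrt{T/n})=2\pi\theta T^{-\alpha}\{1+o_p(1)\}.
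\]
This proves the lower bound in (b). Its exponent $\alpha(2-c)/(\alpha+1)$ is smaller than $c_\alpha$.

\smallskip
\textit{The case $1-\rho\le c\le c_\alpha$.} We use a superefficiency argument in the manner of Brown and Low (1996). Define $\alpha'\in(1,\alpha]$ by $c_{\alpha'}=c$. The list is adequate for $\alpha'$. Let $f^0$ be the spectrum of a Gaussian member of $\cP_\alpha$. Put $f^1=f^0+B_T$, with $\alpha'$ in place of $\alpha$ and $T=\lfloor\kappa n^{1-c}\rfloor$. Let $\pr_0,\pr_1$ be the two laws of the sample. The upper bound already proved, for $\cP_{\alpha'}$ with $2H$ in place of $H$, shows that the event
\[
E=\{|\hat f_{\hat a}(0)-f^1(0)|\le B_T(0)/2\}
\]
has $\pr_1(E)\ge1-C\kappa^{2\alpha'}\ge1/2$ for small $\kappa$. The two covariance matrices $\Sigma_0,\Sigma_1$ have eigenvalues bounded away from zero and infinity. Hence the Kullback--Leibler divergence satisfies
\[
\pr_1(E)\log\frac1{\pr_0(E)}-\log2\le\mathrm{KL}(\pr_1\,\|\,\pr_0)\le C|\Sigma_1-\Sigma_0|^2\le CnT^{-2\alpha'-1}=O(1).
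\]
So $\pr_0(E)$ is bounded away from zero. On $E$, the error under $f^0$ is at least $B_T(0)/2\asymp n^{-c/2}$, as required. With $\alpha'=\alpha$, this same pair and Le Cam's two-point lemma give the lower bound of order $n^{-c_\alpha}$ for arbitrary estimators.

\smallskip
\textit{The case $c<1-\rho$.} Here $\max_ad_a\to0$. By Lemma \ref{lem:maximal}, $Y_a$, $|v_a|_N$ and $\sqrt Nv_a(0)$ are $o_p(1)$ uniformly in $a$. Take $2\pi f(\omega)=1+N^{-1/2}\cos\{(p_*+1)\omega\}$. Lemma \ref{lem:bias} gives $\|b_a\|_\infty+\|b_a'\|_\infty\le CN^{-1/2}$. Put $y_a=\sqrt Nb_a(0)$. Summation by parts gives $\langle\xi,b_a\rangle=\zeta y_a+O_p(N/n)$ uniformly in $a$. By Eqs.(\ref{eq:E1}) and (\ref{eq:E2}),
\[
\max_a|\Delta_N(a)-\tfrac12y_a^2-\zeta y_a|=o_p(1).
\]
We have $y_{a_0}=1$. On the event $-3\le\zeta\le-2$, it follows that $\Delta_N(\hat a)\le-3/2+o_p(1)$, and so $y_{\hat a}\ge1/2-o_p(1)$. This event has positive limiting probability by Lemma \ref{lem:clt}. Since $\sqrt Nu_{\hat a}(0)=y_{\hat a}+o_p(1)$, part (a) is proved.

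\smallskip
\textit{Part (c).} Only the lower bound for $c>4/5$ remains. Let $f^0$ be an AR(1) spectrum with positive coefficient. All its Fourier coefficients are positive, so $(f^0-K_mf^0)(0)\ge\{1-k(1/m)\}f^0[1]\ge m^{-2}/C$. The derivative of $f^0-K_mf^0$ is $O(m^{-2})$. Therefore $f^0-K_mf^0\ge m^{-2}/C$ on a fixed neighborhood of zero, and
\begin{equation}\label{eq:ar1}
|f^0-K_mf^0|_N^2+Nm/n\ge Nn^{-4/5}/C\qquad\text{for all }m\ge1 .
\end{equation}
Choose unit innovation variance and a small coefficient, so that $f=f^0+B_T$ defines a member of $\cP_2$. Let $T=\lceil\kappa(n^{9/5}/N)^{1/5}\rceil$. Then
\[
R_N(1,1)\le C+C\kappa^{-5}Nn^{-4/5},\qquad R_N(0,m)\ge(C^{-1}-C\kappa^{-5})Nn^{-4/5}.
\]
For large $\kappa$, Eq.(\ref{eq:Roracle}) shows that $\hat a=(p,1)$ with $1\le p\le P$, with probability tending to one. Then $\Phi_{\hat a}(f)=f^0$, and the squared error is of order $T^{-4}\asymp n^{-\frac45(\frac95-c)}$.
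\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:arcsine}]
The process satisfies Eq.(\ref{eq:class}) for suitable constants. For $p\ge p_0$ we have $b_{(p,1)}=0$, so $R_N(p_0,1)\le C$. For $p<p_0$, continuity gives $R_N(p,1)\ge N/C$. In the situation of the last sentence of the theorem, Eq.(\ref{eq:ar1}) gives $R_N(0,m)\ge n^{c-4/5}/C$. By Eq.(\ref{eq:Roracle}), we may therefore restrict the list to $(p,1)$, $p_0\le p\le P$. We index these candidates by $p$.

Put $S=P+1$ and $D=NS/n\to0$. Lemma \ref{lem:maximal} and Eq.(\ref{eq:E1}) give $\max_p\Lambda_N(p)=O_p(D)$. By Eqs.(\ref{eq:E1}), (\ref{eq:E2}) and (\ref{eq:flat}), uniformly in $p$,
\[
\Delta_N(p)=-\zeta\sqrt N\,v_p(0)+o_p(\sqrt D),\qquad \hat f_p(0)/f(0)-1=v_p(0)+o_p(\sqrt{S/n}).
\]
By Lemma \ref{lem:clt}, $\zeta$ is asymptotically standard normal, and asymptotically independent of any finite set of the variables $\sqrt{n/S}\,v_p(0)$. With $\sigma$ the sign of $\zeta$, we conclude that
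\begin{equation}\label{eq:extreme}
\sigma v_{\hat p}(0)=\max_p\sigma v_p(0)+o_p(\sqrt{S/n}).
\end{equation}

(a) Let $\hat\phi_p$ be the partial autocorrelations of $\hat F$. The Durbin--Levinson recursion gives
\[
\hat f_p(0)=\hat f_{p-1}(0)\,\frac{1+\hat\phi_p}{1-\hat\phi_p}.
\]
At fixed lags, $2\pi\hat F[r]$ differs from the usual sample autocovariance by $O_p(1/n)$. Hence $\sqrt n\hat\phi_p$, $p_0<p\le P$, converge to independent standard normal variables (Quenouille 1949). So $\sqrt n\{v_{p_0+i}(0)-v_{p_0}(0)\}/2$, $0\le i\le\nu$, converges to a Gaussian random walk that is independent of the limit of $\sigma$. This walk has no ties, and Eq.(\ref{eq:extreme}) gives the first claim. By Sparre Andersen's theorem, the position of the maximum of a $\nu$-step walk with continuous symmetric increments has the stated law (Feller 1971, Section XII.8).

(b) Let $\mathcal D_p(\omega)=\sum_{|r|\le p}\rme^{ir\omega}$. By Lemma \ref{lem:linear},
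\[
v_p(0)=V_p+O\big(\max_{r\le P}|z_r|\big),\qquad V_p=\frac2n\sum_{\ell=1}^{n'}\frac{f_\ell}{f(0)}\mathcal D_p(\omega_\ell)\xi_\ell .
\]
The remainder is $O_p(P^{1/4}n^{-1/2})$ by Lemma \ref{lem:moments}. We have $|\mathcal D_p(\omega_\ell)|\le C\min(P,1/\omega_\ell)$, $|f_\ell-f(0)|\le C\omega_\ell$, and
\[
\sum_{\ell=1}^{n'}\mathcal D_p(\omega_\ell)\mathcal D_{p'}(\omega_\ell)=n\min(p,p')+O(n+P^2).
\]
The covariance formula of Lemma \ref{lem:moments} now yields
\[
\cov(V_p,V_{p'})=4\min(p,p')/n+O(n^{-1}\log^2P).
\]
By Lemma \ref{lem:clt}, the finite-dimensional distributions of $\sqrt{n/(4P)}\,v_{p_0\vee\lfloor tP\rfloor}(0)$, $0\le t\le1$, converge to those of a Brownian motion $\mathbb B$, independent of the limit of $\sigma$. Tightness follows from $\|v_p(0)-v_{p'}(0)\|_q\le C\sqrt{|p-p'|/n}$; see Eq.(\ref{eq:rows}). The process $\sigma\mathbb B$ is again a Brownian motion independent of $\sigma$. Its maximizer is unique and has the arcsine law, and its maximum is distributed as $|\mathbb B(1)|$. Both claims follow from Eq.(\ref{eq:extreme}) and the continuous mapping theorem, since $\sigma\max_t\sigma\mathbb B(t)$ is standard normal.
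\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adapt}]
(a) The rule visits $O(\log n)$ bands. By Eq.(\ref{eq:Zmom}) with $q$ large, the maximum of $Z_N^4$ over the visited $N\le n^{c_\alpha}$ is $o_p(\lambda)$. By Eqs.(\ref{eq:sandwich}) and (\ref{eq:astar}), with probability tending to one we have, on all these bands,
\begin{equation}\label{eq:survive}
\Delta_N(a^*)\le\lambda/2,\qquad \min_{a\in\cA}\Delta_N(a)\ge-\lambda/2 .
\end{equation}
So $a^*$ survives up to the largest such band $N$, and $N\asymp n^{c_\alpha}$. Since $\tilde a$ also survives this band, $\Delta_N(\tilde a)\le3\lambda/2$. Eq.(\ref{eq:sandwich}) gives $R_N(\tilde a)\le C\lambda$. Then $b_{\tilde a}(0)^2\le C\lambda/N$ by Eq.(\ref{eq:point}). Also $d_{\tilde a}\le C\lambda$, so $v_{\tilde a}(0)^2=O_p(\lambda/N)$ by Lemma \ref{lem:maximal}. Now apply Eq.(\ref{eq:E1}).

(b) The process satisfies Eq.(\ref{eq:class}) for every $\alpha$, with suitable constants. Fix $p<p_0$. The function $G=fg_p(f)$ is real analytic and not constant. The functions $G_m=m^2(G-K_mG)$ converge, with all derivatives, uniformly to $-6G''$. Neither they nor their limit vanish identically, and all are analytic. Hence there is an integer $l$ such that, for all $m$,
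\[
\max_{i\le l}|G_m^{(i)}(0)|\ge1/C,\qquad \|G_m^{(l+1)}\|_\infty\le C .
\]
Apply Taylor's formula, and the norm equivalence used for Eq.(\ref{eq:point}), on the first $\min(N,\lfloor\epsilon n\rfloor)$ frequencies with $\epsilon$ small and fixed. This gives $|G_m|_N^2\ge N(N/n)^{2l}/C$ for large $N$. Since $b_{(p,m)}=m^{-2}G_m/K_mG$,
\[
R_N(p,m)\ge C^{-1}N(N/n)^{2l}(m^{-4}+m/n)\ge C^{-1}n^{1/5}(N/n)^{2l+1}.
\]
Choose $\alpha$ so large that this is at least $n^{1/10}/C$ for all $N>n^{c_\alpha}$ and all $p<p_0$. By Eqs.(\ref{eq:Zmom}) and (\ref{eq:sandwich}), with probability tending to one, every candidate with $p<p_0$ has $\Delta_N(a)\ge n^{1/10}/C$ on all these bands.

Candidates with $p\ge p_0$ have $b_a=0$, so the second bound of Eq.(\ref{eq:Zmom}) applies to this sublist on every band. For $N\le n^{c_\alpha}$ it applies to the whole list. Thus, with probability tending to one, Eq.(\ref{eq:survive}) holds on every visited band with $(p_0,1)$ in place of $a^*$. This candidate is then never discarded, and on the last band it eliminates any remaining candidate with $p<p_0$. Among the other candidates it is the only one of smallest size.
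\end{proof}

\begin{lemma}\label{lem:moments}
For every $q\ge2$, every $y\in\mathbb R^{n'}$ and every real $n'\times n'$ matrix $A$,
\[
\|y^\top\xi\|_q\le C|y|,\qquad \|\xi^\top A\xi-\mathrm{tr}\,A\|_q\le C|A| .
\]
Moreover, $\esp\xi_j=O(1/n)$ and $\cov(\xi_j,\xi_\ell)=1_{\{j=\ell\}}+O(1/n)$, uniformly in $j$ and $\ell$.
\end{lemma}

\begin{proof}
We use Wick products, which are multilinear and are defined recursively by
\[
\prod_{i\in S}U_i=\sum_{S'\subseteq S}{:}\prod_{i\in S'}U_i{:}\ \ \esp\prod_{i\in S\setminus S'}U_i .
\]
Arrange the variables of several Wick products in rows. The diagram formula (Giraitis and Surgailis 1986) states that the expectation of their product is the sum, over partitions with no block inside a single row, of the product of the cumulants of the blocks. Their joint cumulant is the same sum restricted to partitions that connect all the rows. We claim that for $1\le l\le4$ and any finitely supported array $B$,
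\begin{equation}\label{eq:wick}
\Big\|\sum B(t_1,\ldots,t_l)\,{:}X_{t_1}\cdots X_{t_l}{:}\Big\|_q\le C|B| .
\end{equation}
Take $q$ even and fix a partition. Describe the time indices in each block by a base point and offsets from it. The cumulants depend only on the offsets and are absolutely summable in them. For fixed offsets, it remains to sum a product of $q$ entries of $B$ over the base points. Each base point occurs in at least two factors, and each factor has $\ell^2$ norm at most $|B|$ in the base points that it involves. Sum out the base points one at a time, using $\sum_t\prod_i|\phi_i(t)|\le\prod_i\{\sum_t|\phi_i(t)|^2\}^{1/2}$, which holds for two or more factors. The result is at most $|B|^q$. This proves Eq.(\ref{eq:wick}).

Let $J_j=(2\pi n)^{-1/2}\sum_{t=1}^nX_t\rme^{-it\omega_j}$ for $0<|j|\le n'$. The Fourier vectors are orthogonal, so Eq.(\ref{eq:wick}) also holds with $J$ in place of $X$. Since $\sum|r\gamma_r|\le H$, we have $\esp J_jJ_\ell=f_j1_{\{j+\ell=0\}}+O(1/n)$. By Eq.(\ref{eq:class}), the third and fourth cumulants of the $J_j$ are $O(n^{-1/2})$ and $O(n^{-1})$. This gives the statements on means and covariances. As $I_j-\esp I_j={:}J_jJ_{-j}{:}$, it also gives the first inequality.

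The definition of the Wick product yields
\begin{align*}
(I_j-\esp I_j)(I_\ell-\esp I_\ell)={}&{:}J_jJ_{-j}J_\ell J_{-\ell}{:}+\sum_{j'=\pm j,\ \ell'=\pm\ell}\esp(J_{-j'}J_{-\ell'})\,{:}J_{j'}J_{\ell'}{:}\\
&+\sum_{j'=\pm j}\esp(J_{-j'}I_\ell)J_{j'}+\sum_{\ell'=\pm\ell}\esp(J_{-\ell'}I_j)J_{\ell'}+\cov(I_j,I_\ell).
\end{align*}
Multiply by $A_{j\ell}/(f_jf_\ell)$ and sum. The quartic and quadratic terms have coefficient arrays of norm at most $C|A|$. So do the linear terms, since $\sum_j(n^{-1/2}\sum_\ell|A_{j\ell}|)^2\le|A|^2$, and likewise for columns. The constant term is $\mathrm{tr}\,A+O(n^{-1}\sum|A_{j\ell}|)=\mathrm{tr}\,A+O(|A|)$. Finally, $|\esp\xi|\le C$, so restoring the mean of $\xi$ adds only $O(|A|)$ in $L^q$.
\end{proof}

\begin{lemma}\label{lem:clt}
Let $N=\lfloor n^c\rfloor$ with $0<c<1$. Along any sequence of processes in $\cP_\alpha$, $\zeta$ is asymptotically standard normal. Let $V=\sqrt{n/S}\sum_{r<S}\beta_rz_r$, where the $\beta_r$ are bounded, $S\le M$ and $NS/n\to0$. Then the mean of $V$, the covariance of $\zeta$ and $V$, and all their joint cumulants of order at least three tend to zero.
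\end{lemma}

\begin{proof}
Let $|y|\le C$. Then $y^\top\xi=\sum_{t,t'}\phi(t-t')\,{:}X_tX_{t'}{:}+O(n^{-1/2})$, where the last term is nonrandom and
\[
\phi(r)=\frac1{2\pi n}\sum_\ell\frac{y_\ell}{f_\ell}\cos r\omega_\ell .
\]
The function $\phi$ has period $n$, and $n\sum_{r=0}^{n-1}\phi(r)^2\le C$. Put $\tau=\sum_{r=0}^{n-1}|\phi(r)|$. We show that the cumulant of order $q\ge3$ is $O(\tau^{q-2})$.

Fix a connected partition and its offsets, as in the preceding proof. Regard the blocks as vertices and the $q$ rows as edges. This graph is connected, and all its degrees are at least two. Suppose it has a cycle through $l\ge2$ vertices. Attach the other vertices to the cycle by a forest, and bound each unused edge by $\max|\phi|\le\tau$. Summation over the forest gives a factor $\tau$ for each of its edges. The cycle contributes at most $n(\sum\phi^2)\tau^{l-2}$, by the Cauchy--Schwarz and Young inequalities. If there is no such cycle, the graph is a tree with at least two loops, and the sum is at most $n(\max\phi^2)\tau^{q-2}$. This proves the bound.

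For $\zeta$, summation by parts gives $|\phi(r)|\le Cn^{-1}N^{-1/2}\min(N,n/|r|)$ for $|r|\le n/2$. So $\tau=O(N^{-1/2}\log n)$. For $V$, we have $y_\ell=2(nS)^{-1/2}f_\ell\sum_r\beta_r\cos r\omega_\ell$, and $|y|\le C$. The sum $\sum_{\ell\le n'}\cos r\omega_\ell\cos r'\omega_\ell$ is $O(1)$ unless $r'\equiv\pm r$ modulo $n$. Hence $\tau=O(\sqrt{S/n})$. Thus $\tau\to0$ for every fixed linear combination of $\zeta$ and $V$. Finally, Lemma \ref{lem:moments} and $\max_\ell|y_\ell|\le C\sqrt{S/n}$ give $\mathrm{var}\,\zeta=1+O(N/n)$ and $\cov(\zeta,V)=O(\sqrt{NS/n})$.
\end{proof}

The next lemma contains uniform versions of Wiener's lemma and of the inequality of Baxter (1962). Results of this kind are known. We give a proof, based on banded inverses as in Demko, Moss and Smith (1984), because we need constants that depend only on the class. For a matrix indexed by a finite or infinite interval of integers, put $\|A\|_{[\beta]}=\sum_r(1+|r|)^\beta\sup_{i-j=r}|A_{ij}|$. This norm is submultiplicative.

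\begin{lemma}\label{lem:bias}
\begin{itemize}
\item[(a)] If $A$ is symmetric, has spectrum in $[1/C_0,C_0]$, and $\|A\|_{[\alpha]}\le C_0$, then $\|A^{-1}\|_{[\alpha]}$ is bounded in terms of $C_0$ and $\alpha$. In particular, the same holds for reciprocals of even functions.
\item[(b)] Let $g=g_p(f)$, $G=fg$ and $Q=K_mG$, so that $b_a=G/Q-1$. The functions $g$, $G$, $Q$ and their reciprocals have $\|\cdot\|_{[\alpha]}\le C$, and
\[
\|G-1\|_{[0]}\le C(1+p)^{-\alpha},\qquad \|b_a\|_{[0]}\le C\min\{(1+p)^{-\alpha},m^{-\min(\alpha,2)}\}.
\]
Moreover, $\|b_a\|_{[\alpha]}\le C\|2\pi f-1\|_{[\alpha]}\le C$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $B$ retain the entries of $A$ with $|i-j|\le R$, so that $\|A-B\|_{[0]}\le C_0R^{-\alpha}$. For large $R$, the spectrum of $B$ lies in $[1/(2C_0),2C_0]$. In the series $B^{-1}=(2C_0)^{-1}\sum_l\{I-B/(2C_0)\}^l$, the $l$th power has at most $2lR+1$ nonzero diagonals, with entries bounded by $\{1-1/(4C_0^2)\}^l$. So $\|B^{-1}\|_{[0]}\le CR$ and $\|B^{-1}\|_{[\alpha]}\le CR^{1+\alpha}$. As $\alpha>1$, we can fix $R$ so that $E=B^{-1}(B-A)$ has $\|E\|_{[0]}\le1/2$. Then $A^{-1}=\sum_lE^lB^{-1}$, and $\|E^l\|_{[\alpha]}\le l^\alpha\|E\|_{[\alpha]}\|E\|_{[0]}^{l-1}$ is summable over $l\ge1$. For a function $h$, use the doubly infinite matrix $(h[i-j])$.

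(b) Apply (a) to $\Gamma=\Gamma_p(f)$. We get $\|x\|_{[\alpha]}\le C$, and also $x_0\ge1/C$, so $\|g\|_{[\alpha]}\le C$. The Yule--Walker equations say that $fx=1+y_-+y_+$, where $y_-$ has only negative Fourier indices and $y_+$ has only indices above $p$. Since $\|fx\|_{[\alpha]}\le C$, we have $\|y_+\|_{[0]}\le C(1+p)^{-\alpha}$. Multiply by $x(-\omega)/x_0$. This shows that $G[0]=1$ and that the part of $G$ with positive indices is $y_+(\omega)x(-\omega)/x_0$. As $G$ is even, the bound on $G-1$ follows.

Hence $g\ge1/C$ for all $p$ above a fixed value. For the remaining $p$, use the compactness of the set of Toeplitz matrices with spectrum in $[1/H,H]$, and the fact that a Yule--Walker polynomial has no zero on the unit circle. Thus $G\ge1/C$ and $Q\ge1/C$, and (a) bounds the reciprocals.

Now $b_a=Q^{-1}(I-K_m)(G-1)$ and $0\le1-k(x)\le\min(1,6x^2)$. This gives the bound on $\|b_a\|_{[0]}$. Finally, the identity $x-2\pi e_0=\Gamma^{-1}(I-2\pi\Gamma)e_0$ shows that $x-2\pi$ has $\|\cdot\|_{[\alpha]}$ norm at most $C\|2\pi f-1\|_{[\alpha]}$. The same then holds for $g-2\pi$, $G-1$ and $b_a$.
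\end{proof}

\begin{lemma}\label{lem:linear}
Let $a=(p,m)$, $s=s_a$, and $\|u\|_{(s)}=\sum_r(1+|r|/s)|u[r]|$. There is $\epsilon_0>0$, depending only on the class, such that for even trigonometric polynomials $h,\tilde h$ of degree less than $s$ with $\|h\|_{[0]},\|\tilde h\|_{[0]}\le\epsilon_0$,
\begin{gather*}
\frac f{\Phi_a(f+h)}-1=b_a-\sum_{r\ge0}h[r]\psi_{a,r}+E_a(h),\qquad E_a(0)=0,\\
\|E_a(h)-E_a(\tilde h)\|_{(s)}\le C(\|h\|_{[0]}+\|\tilde h\|_{[0]})\|h-\tilde h\|_{[0]} .
\end{gather*}
Moreover, $\|\psi_{a,r}\|_{(s)}\le C$. With $k_a(r)=1$ for $r\le p$ and $k_a(r)=k(r/m)$ for $r>p$,
\begin{equation}\label{eq:window}
\sum_{r\ge0}\|\psi_{a,r}-k_a(r)\chi_r/f\|_\infty\le C .
\end{equation}
\end{lemma}

\begin{proof}
The norm $\|\cdot\|_{(s)}$ is submultiplicative and is at most $\|\cdot\|_{[\alpha]}$. On polynomials of degree at most $s$, it is at most $2\|\cdot\|_{[0]}$. Allow $h$ to have complex coefficients. By Lemma \ref{lem:bias} and a Neumann series, $\Gamma_p(f+h)^{-1}$ is analytic in $h$ and bounded in $\|\cdot\|_{[0]}$ on a ball of fixed radius. Hence the polynomials $g(h)=g_p(f+h)$ and $Q(h)=K_m\{g(h)(f+h)\}$ are analytic on such a ball, and they differ from $g$ and $Q$ by $O(\|h\|_{[0]})$ in $\|\cdot\|_{(s)}$. Since $\|1/Q\|_{(s)}\le C$, the map $h\mapsto fg(h)/Q(h)$ is analytic and bounded in $\|\cdot\|_{(s)}$ on a smaller ball, uniformly in $a$. Cauchy's estimates bound its first two derivatives. This proves everything except Eq.(\ref{eq:window}).

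Let $\dot g$ be the derivative of $g(h)$ at zero in the direction $\chi_r$. Then
\begin{equation}\label{eq:psi}
\psi_{a,r}=(1+b_a)\left\{\frac{K_m(f\dot g+g\chi_r)}Q-\frac{\dot g}g\right\}.
\end{equation}

Suppose first that $r\le p$. Let $\Pi$ denote truncation to Fourier indices in $[-p,p]$. The autoregressive fit reproduces the autocovariances up to lag $p$, so $\Pi\{1/g(h)\}=\Pi(f+h)$. Differentiation gives $\Pi(g^{-2}\dot g)=-\chi_r$. Therefore
\[
\Pi\big[g^{-2}\{\dot g+\Pi(g^2\chi_r)\}\big]=-\Pi\big[g^{-2}(I-\Pi)(g^2\chi_r)\big].
\]
We have $\|(I-\Pi)(g^2\chi_r)\|_{[0]}\le C(1+p-r)^{-\alpha}$. Apply Lemma \ref{lem:bias}(a) to the Toeplitz matrix of $g^{-2}$ on $[-p,p]$. It follows that
\[
\|\dot g+g^2\chi_r\|_{[0]}\le C(1+p-r)^{-\alpha}.
\]
Both $fg-1$ and $b_a$ are $O((1+p)^{-\alpha})$ in $\|\cdot\|_{[0]}$. So Eq.(\ref{eq:psi}) gives $\psi_{a,r}=\chi_r/f+O((1+p-r)^{-\alpha})$, and these errors have a bounded sum over $r\le p$.

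Suppose next that $p<r<s$. Then $\dot g=0$. Since $k$ is Lipschitz and $\|g\|_{[1]}\le C$, we have $K_m(g\chi_r)=k(r/m)g\chi_r+O(1/m)$. Also $(1+b_a)g/Q=(1+b_a)^2/f=1/f+O(1/m)$. So the error is $O(1/m)$, and there are fewer than $m$ such $r$. For $r\ge s$ both terms in Eq.(\ref{eq:window}) vanish.
\end{proof}

\begin{lemma}\label{lem:expansion}
Let $\eta=(1-3\rho)/10$. There is an event $\Omega$, with $\pr(\Omega)=1-O(n^{-q})$ for every $q$, on which all the estimates in Eq.(\ref{eq:Phi}) with $s_a\le M$ exist and are positive, and Eqs.(\ref{eq:E1}) and (\ref{eq:E2}) hold for all these $a$ and all $N$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the event that $|z_r|\le n^{\eta-1/2}$ for all $r<M$, and that $|\sum_{j\in\mathcal J}\xi_j|\le n^\eta(\#\mathcal J)^{1/2}$ for all intervals $\mathcal J\subseteq\{1,\ldots,n'\}$. Lemma \ref{lem:moments} gives the bound on its probability. Write $s=s_a$ and $d=d_a$, and note that $\sqrt{s^3/n}\le Cn^{-5\eta}$.

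For $r<M$,
\[
\hat F[r]-z_r=\frac2n\sum_{\ell=1}^{n'}f_\ell\cos r\omega_\ell=\sum_{l\in\mathbb Z}f[r+ln]+O(1/n)=f[r]+O(1/n).
\]
Let $h$ and $h^{(j)}$ be the truncations of $\hat F-f$ and $\hat F^{(j)}-f$ to $|r|<s$. On $\Omega$, we have $\|h\|_{[0]}\le Csn^{\eta-1/2}\to0$ and $\|h-h^{(j)}\|_{[0]}\le Csn^{\eta-1}$. Lemma \ref{lem:linear} therefore applies. It gives existence, positivity and $\|u_a-b_a\|_\infty\to0$. It also shows that $\varrho=u_a-b_a+v_a$ satisfies
\[
\|\varrho\|_{(s)}\le Cs^2n^{2\eta-1}\le Cn^{-3\eta}\sqrt{s/n}.
\]
This proves Eq.(\ref{eq:E1}).

Put $u^{(j)}=f_j/\hat f_a^{(j)}(\omega_j)-1$. We have the identity
\[
\Delta_N(a)=\sum_{j\le N}\varphi(u^{(j)})+\sum_{j\le N}\xi_ju^{(j)} .
\]
Since $(h-h^{(j)})[r]=(2I_j/n)\cos r\omega_j$, Lemma \ref{lem:linear} gives
\[
u^{(j)}-u_a(\omega_j)=w_a(\omega_j,j)(1+\xi_j)+O(s^2n^{2\eta-3/2})=O(sn^{\eta-1}).
\]
Now $N(sn^{\eta-1})^2\le Cn^{-8\eta}d$, and $|\varphi'(u)|\le C|u|$ on the relevant range. By the Cauchy--Schwarz inequality, the first sum is $\Lambda_N(a)+O(n^{-4\eta}\{\Lambda_N(a)+d\})$. The second sum is
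\[
\langle\xi,b_a\rangle-Y_a+\langle\xi,\varrho\rangle+O(Ns^2n^{3\eta-3/2}),
\]
and its last term is $O(n^{-2\eta}d)$.

It remains to bound $\langle\xi,\varrho\rangle$. Split $\{1,\ldots,N\}$ into $O(1+d)$ intervals of length at most $\min(N,n/s)$. Since $\|\varrho'\|_\infty\le s\|\varrho\|_{(s)}$, both the maximum and the variation of $\varrho$ on each interval are $O(\|\varrho\|_{(s)})$. Summation by parts gives
\[
|\langle\xi,\varrho\rangle|\le C(1+d)\,n^\eta\min(N,n/s)^{1/2}\|\varrho\|_{(s)}\le Cn^{-2\eta}(\sqrt d+d).
\]
This proves Eq.(\ref{eq:E2}).
\end{proof}

\begin{lemma}\label{lem:maximal}
For $s_a\le M$, we have $\|W_a\|_{\rm op}\le C$ and $d_a/C-C\le|W_a|^2\le Cd_a$. Let $S\le M$ and $D=NS/n$, and take maxima over $s_a\le S$. For every $q$, the maxima of
\[
\sqrt N|v_a(0)|,\qquad |v_a|_N,\qquad |Y_a|,\qquad \big||v_a|_N^2-|W_a|^2\big|
\]
have $L^q$ norms at most $C\sqrt D$. For any unit vector $e\in\mathbb R^N$, $\|\max_a|\langle v_a,e\rangle|\|_q\le C(1+D)^{1/8}$. Finally,
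\begin{equation}\label{eq:flat}
\big\|\max_a|Y_a-\zeta\sqrt N\,v_a(0)|\big\|_q\le CD .
\end{equation}
\end{lemma}

\begin{proof}
For any real $\beta_0,\ldots,\beta_{M-1}$,
\begin{equation}\label{eq:cos}
\sum_{\ell=1}^{n'}\Big(\sum_r\beta_r\cos r\omega_\ell\Big)^2\asymp n\sum_r\beta_r^2 .
\end{equation}
Indeed, the cosines are orthogonal on the full Fourier grid, and the frequencies $0$ and $\pi$ contribute only $O(M\sum\beta_r^2)$.

If $\psi_{a,r}$ is replaced by $k_a(r)\chi_r/f$, then $W_a$ becomes $n^{-1}$ times a product of bounded diagonal matrices and two cosine matrices. By Eq.(\ref{eq:cos}), its operator norm is then bounded. By Eq.(\ref{eq:window}), the replacement changes $W_a$ by $O(\sqrt{N/n})$ in Frobenius norm. Next, $k_a(r)\ge1/4$ for $r\le s_a/3$, and $\cos^2x+\cos^22x\ge7/16$. So $\sum_rk_a(r)^2\chi_r(\omega)^2\asymp s_a$ uniformly in $\omega$. With Eqs.(\ref{eq:window}) and (\ref{eq:cos}), this proves the first sentence.

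A unit change in $p$ or $m$ changes $k_a$ by $O(1)$ in $\ell^1$. Hence the same two equations give, uniformly in $\omega$,
\begin{equation}\label{eq:rows}
\sum_\ell w_a(\omega,\ell)^2\le\frac{Cs_a}n,\qquad \sum_\ell\{w_a(\omega,\ell)-w_{a'}(\omega,\ell)\}^2\le\frac{C|a-a'|}n .
\end{equation}
We use the following case of the chaining inequality (van der Vaart and Wellner 1996, Corollary 2.2.5). Suppose that variables $U_a$, indexed by lattice points of $[0,S]^2$, satisfy $\|U_a\|_q\le A$ and $\|U_a-U_{a'}\|_q\le A(|a-a'|/S)^\beta$, with $q>2/\beta$. Then $\|\max_a|U_a|\|_q\le CA$.

By Lemma \ref{lem:moments} and Eq.(\ref{eq:rows}), these conditions hold with $A=C\sqrt D$ and $\beta=1/2$ for $\sqrt Nv_a(0)$ and for $Y_a$, whose quadratic part has zero diagonal. They hold for $|v_a|_N$ by Minkowski's inequality. They also hold for
\[
|v_a|_N^2-|W_a|^2=\xi^\top W_a^\top W_a\xi-\mathrm{tr}(W_a^\top W_a),
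\]
because $|W_a^\top W_a|\le C|W_a|$ and $|W_a^\top W_a-W_{a'}^\top W_{a'}|\le C|W_a-W_{a'}|$. The variables $\langle v_a,e\rangle$ are bounded in $L^q$, and their increments are at most $C\min\{1,(D|a-a'|/S)^{1/2}\}$. For them we take $A=C(1+D)^{1/8}$ and $\beta=1/8$.

It remains to prove Eq.(\ref{eq:flat}). The off-diagonal part of $Y_a-\zeta\sqrt Nv_a(0)$ is
\[
\sum_{j\le N}\sum_{\ell\ne j}\{w_a(\omega_j,\ell)-w_a(0,\ell)\}\xi_j\xi_\ell .
\]
By Lemma \ref{lem:linear}, $|\psi_{a,r}(\omega_j)-\psi_{a,r}(0)|\le Cs_a\omega_j\le CD$. So this form has $L^q$ norm at most $C\min(D^{3/2},D^{1/2})\le CD$. Its increments are at most
\[
C\min\{D^{3/2},(D|a-a'|/S)^{1/2}\}\le CD(|a-a'|/S)^{1/4},
\]
and chaining applies with $A=CD$. Since $|w_a(\omega,\ell)|\le CS/n$, the other terms are bounded for all $a$ by $C(S/n)\sum_{j\le N}(1+\xi_j^2)$, which has $L^q$ norm at most $CD$.
\end{proof}

\end{document}
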